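\documentclass[letterpaper]{llncs}
\usepackage{times}
\usepackage{xspace}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}

\newcommand{\alldiff}{\mbox{\sc AllDifferent}\xspace}
\newcommand{\alldiffprec}{\mbox{\sc AllDiffPrec}\xspace}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Conditionally Tight Bounds for AllDifferent with Precedences between Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the \alldiffprec constraint when its variables fall into groups and the precedences between the groups form a fixed partial order $Q$. Let $\beta$ be the length of a longest chain of maximal antichains of $Q$ in which consecutive antichains intersect. For $\beta\geq 1$ and $d$ values, we give a randomized algorithm that enforces domain consistency in $O(d^{\max(\beta,\omega)+\eps})$ time for any $\eps>0$, where $\omega$ is the exponent of matrix multiplication. For every $Q$ with $\beta\geq 3$, this exponent is optimal under the randomized Strong Exponential Time Hypothesis, even if each domain has at most three values and one hole. For every $Q$ with $\beta\in\{1,2\}$, enforcing domain consistency is at least as hard as Boolean matrix multiplication. Finally, we prove with no complexity assumption that, in the worst case, a linear program for the convex hull of the constraint needs $d^{\beta-o(1)}$ inequalities, and that $O(d^{\beta+4})$ always suffice.
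\end{abstract}
\sloppy

\section{Introduction}

A global constraint is useful when it describes a common situation and can be propagated at a reasonable cost. The \alldiff constraint does both: a matching algorithm removes every value that belongs to no solution~\cite{regin}. Bessiere, Narodytska, Quimper and Walsh~\cite{bnqw} introduced \alldiffprec, which also orders given pairs of variables. They gave a quadratic algorithm for bounds consistency, proved that domain consistency is NP-hard, and suggested studying the convex hull of the constraint. Their hardness proof builds the precedences from a formula. In a model, the precedences often have a fixed shape, and only the number of jobs grows (e.g.\ ``all the cutting jobs come before all the painting jobs, and the cleaning jobs can go anywhere''). NP-hardness says nothing about such models. One might hope that the quadratic algorithm extends to complete propagation for them, at least when the domains are nearly intervals.

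In this paper, we show how far such an extension can go. We fix a partial order $Q$ on groups of variables, allow the groups to have any size, and measure cost by the number $d$ of values. The answer depends on a single number $\beta(Q)$, which counts the steps in a longest sweep through $Q$ by overlapping maximal antichains. If $\beta(Q)=0$, a logarithmic number of calls to an \alldiff propagator suffice. Otherwise, we give a randomized propagator whose running time has exponent $\max(\beta(Q),\omega)$, and we prove a matching conditional lower bound \emph{for each individual $Q$}. For $\beta(Q)\geq3$, the lower bound assumes the Strong Exponential Time Hypothesis, and holds for domains with at most three values and one hole. For $\beta(Q)\in\{1,2\}$, it assumes that Boolean matrix multiplication has exponent $\omega$. Both assumptions refer to randomized algorithms. We also prove, unconditionally, that $\beta(Q)$ is within an additive constant of the worst-case exponent of the smallest linear program for the convex hull.

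\section{Formal background}

We consider variables $X_1,\ldots,X_n$ with domains $\dom(X_i)\subseteq[1,d]$. All intervals are intervals of integers. A domain has \emph{at most one hole} if it is a union of two intervals. A \emph{solution} of $\alldiffprec([X_1,\ldots,X_n],E)$ gives the variables distinct values from their domains so that $X_i<X_j$ for all $(i,j)\in E$. We assume $n\leq d$, as there is no solution otherwise. A \emph{support} for $X=v$ is a solution in which $X$ takes $v$. To enforce \emph{domain consistency} is to remove exactly the values without support. In particular, this decides whether a solution exists.

Let $(Q,\prec)$ be a finite non-empty strict partial order. If $p\prec q$, we say that $p$ \emph{precedes} $q$. An \emph{antichain} is a set in which no element precedes another. For inclusion-maximal antichains $M$ and $M'$, we write $M\leq M'$ if no element of $M'$ precedes an element of $M$. Equivalently, each element of $M$ equals or precedes an element of $M'$. This is a partial order. A chain $M_0<\cdots<M_k$ has \emph{length} $k$. We say that $Q$ is the \emph{ordinal sum} $Q_1\oplus\cdots\oplus Q_r$ if the non-empty sets $Q_i$ partition $Q$ and every element of $Q_i$ precedes every element of $Q_j$ for $i<j$. When $r$ is as large as possible, the $Q_i$ are the \emph{summands} of $Q$.

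We count time on a random access machine with words of logarithmic size. Let $\omega$ be the exponent of matrix multiplication over the rationals, so $2\leq\omega<3$. For each $\gamma>\omega$, matrices with $O(s)$ rows and columns can be multiplied in $O(s^\gamma)$ operations modulo any sufficiently large prime. Gaussian elimination, including the computation of the transforming matrix, has the same cost~\cite{bh,imh}.

The \emph{Strong Exponential Time Hypothesis} (SETH)~\cite{ip} states that for each $\delta>0$ there is an $r$ such that $r$-SAT on $\nu$ variables cannot be solved in $O(2^{(1-\delta)\nu})$ time. We use the version for randomized algorithms with bounded error.

\section{Some examples}

We give three models in which the number of variables grows but the shape of the precedences does not. In each, the values are time slots on one resource, and each job is available in an arbitrary set of slots.

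\subsection{Exam time-tabling}

Oral exams in $k$ subjects share one room. Each subject has two rounds, and all its first round exams must end before its second round begins. There are $2k$ groups of variables, which form $k$ unrelated ordered pairs.

\subsection{Scheduling with barriers}

Barriers divide the memory operations of a program into $k$ consecutive phases. Some further operations are independent of the barriers. There is a chain of $k$ groups, and one group that is unrelated to the rest.

\subsection{Exchanging results}

A machine is shared by $k$ teams. Each team has production jobs and checking jobs, and it can start checking once all the \emph{other} teams have finished production. There are $2k$ groups, with $k(k-1)$ precedences between them.

\section{Patterns of precedences}

A \emph{pattern} is a finite non-empty partial order $Q$. A \emph{$Q$-constraint} is given by the domains and by a map $g$ that assigns each variable $X$ to a \emph{group} $g(X)\in Q$. It is the \alldiffprec constraint with
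$$E=\{(i,j)\mid g(X_i)\prec g(X_j)\}.$$
Groups may be empty, and variables in the same group are not ordered. Throughout, $Q$ is fixed and hidden constants may depend on it.

\begin{definition}
A chain $M_0<\cdots<M_k$ of maximal antichains of $Q$ is \emph{overlapping} if $M_{i-1}\cap M_i\neq\emptyset$ for $1\leq i\leq k$. We write $\beta(Q)$, or just $\beta$, for the greatest length of an overlapping chain.
\end{definition}

\begin{example}
Let $k\geq2$. In the time-tabling model, a maximal antichain chooses one round of each subject. Advancing one subject at a time gives $\beta=k$. In the barrier model, a maximal antichain consists of one phase and the independent group, so $\beta=k-1$. Without the independent group, we would have $\beta=0$. In the third model, a maximal antichain consists of all production groups, or all checking groups, or the two groups of one team. Hence $\beta=2$ for every $k$. Many precedences therefore need not mean a large $\beta$.
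\end{example}

We need two facts about maximal antichains. The first is a form of their known connection with interval extensions of an order~\cite{hmpr}. We include a proof.

\begin{lemma}\label{l:extend}
Let $A_0,\ldots,A_k\subseteq Q$ be such that no element of $A_j$ precedes an element of $A_i$ when $i\leq j$. Then there are maximal antichains $M_0\leq\cdots\leq M_k$ with $A_i\subseteq M_i$ for all $i$.
\end{lemma}
\begin{proof}
Let $U_i=A_0\cup\cdots\cup A_i$, let $I_i$ be the set of elements that precede some element of $U_i$, and let $M_i$ be the set of minimal elements of $Q\setminus I_i$. An element of $U_i\setminus I_i$ has all its predecessors in $I_i$, so it lies in $M_i$. This applies to the elements of $A_i$, by the hypothesis, and to the maximal elements of $U_i$. Hence each element of $I_i$ precedes an element of $M_i$. Each element outside $I_i$ is in $M_i$ or is preceded by an element of $M_i$. So $M_i$ is a maximal antichain.

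Suppose that $i\leq j$ and that $q\in M_j$ precedes $p\in M_i$. By the minimality of $p$, we have $q\in I_i\subseteq I_j$. This contradicts $q\in M_j$.
\qed\end{proof}

\begin{lemma}\label{l:summand}
Every chain of maximal antichains of a summand of $Q$ has length at most $\beta(Q)$.
\end{lemma}
\begin{proof}
The maximal antichains of a summand $Q'$ are also maximal in $Q$. It therefore suffices to show that a longest chain for $Q'$ is overlapping. Let $M<M'$ be consecutive in such a chain. Say that an antichain $A\subseteq Q'$ lies \emph{between} them if no element of $A$ precedes an element of $M$, and no element of $M'$ precedes an element of $A$. Applying Lemma~\ref{l:extend} in $Q'$ to $M,A,M'$ gives a maximal antichain $M''\supseteq A$ with $M\leq M''\leq M'$. As the chain is longest, $A\subseteq M$ or $A\subseteq M'$.

Suppose $M\cap M'=\emptyset$. If $p\in M$ and $q\in M'$ were incomparable, then $\{p,q\}$ would lie between $M$ and $M'$ and be contained in neither. So all of $M$ precedes all of $M'$. Taking $A$ to be a singleton shows that every element of $Q'$ precedes an element of $M$, belongs to $M\cup M'$, or is preceded by an element of $M'$. Thus $Q'$ is an ordinal sum of two parts, a contradiction.
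\qed\end{proof}

In particular, $\beta(Q)=0$ exactly when $Q$ is an ordinal sum of antichains.

\section{Domain consistency}

We start with a simple algorithm. The idea is to cut the values into zones, and to open each zone only to the groups of one antichain. The precedences then hold automatically.

Let $\bM=(M_0\leq\cdots\leq M_b)$ be a sequence of maximal antichains, and let $t\in[1,d]^b$ be a vector of \emph{thresholds}, not necessarily sorted. The \emph{zone} of a value $v$ is
$$\zeta_t(v)=|\{i\mid t_i\leq v\}|.$$
An assignment $\sigma$ \emph{respects} $(\bM,t)$ if $g(X)\in M_{\zeta_t(\sigma(X))}$ for every variable $X$.

\begin{lemma}\label{l:zones}
Let $\sigma$ give the variables of a $Q$-constraint distinct values from their domains.
\begin{enumerate}
\item[(a)] If $\sigma$ respects some $(\bM,t)$, then $\sigma$ is a solution.
\item[(b)] If $\sigma$ is a solution and every chain of maximal antichains of $Q$ has length at most $b$, then $\sigma$ respects some $(\bM,t)$ with $b$ thresholds.
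\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\sigma(Y)<\sigma(X)$, then $g(Y)\in M_i$ and $g(X)\in M_j$ for some $i\leq j$. So $g(X)$ does not precede $g(Y)$.

(b) Let $A_v=\{g(X)\}$ if $\sigma(X)=v$, and let $A_v=\emptyset$ if $v$ is unused. Lemma~\ref{l:extend} gives maximal antichains $N_1\leq\cdots\leq N_d$ with $A_v\subseteq N_v$. At most $b$ values $v\geq2$ have $N_v\neq N_{v-1}$. Take these as the thresholds, and take the distinct $N_v$ as $\bM$. To reach exactly $b$ thresholds, add thresholds equal to $1$ and put as many copies of $N_1$ at the front of $\bM$.
\qed\end{proof}

\begin{example}\label{e:xyz}
Let $Q=\{x,y,z\}$, with $x\prec y$ as its only relation. The maximal antichains are $\{x,z\}<\{y,z\}$. A solution consists of a threshold $t$ and an \alldiff solution in which group $x$ takes values below $t$ and group $y$ takes values from $t$ upwards.
\end{example}

We do not need to enumerate the boundaries between summands, as these can be placed greedily.

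\begin{lemma}\label{l:sum}
Domain consistency on a $Q$-constraint can be enforced in $O(d^2\log d)$ time plus $O(\log d)$ calls, each of which enforces domain consistency on a $Q'$-constraint over $[1,d]$ for a summand $Q'$ of $Q$.
\end{lemma}
\begin{proof}
Let $Q_1,\ldots,Q_r$ be the summands that contain variables, in order. Put $e_0=0$. Let $e_i$ be the least $e$ such that the variables of $Q_i$ have a solution within $[e_{i-1}+1,e]$. We find it by binary search, and fail if it does not exist. By induction, $e_i$ is the least possible largest value in a solution for $Q_1\oplus\cdots\oplus Q_i$. Symmetrically, we put $f_{r+1}=d+1$ and find the greatest possible smallest value $f_i$ in a solution for $Q_i\oplus\cdots\oplus Q_r$. A solution for $Q_i$ extends to all the variables iff it lies within $[e_{i-1}+1,f_{i+1}-1]$. One more call for each summand therefore finds the supported values.
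\qed\end{proof}

\begin{theorem}\label{t:simple}
For every fixed pattern $Q$, domain consistency on $Q$-constraints can be enforced deterministically in $O(d^{\beta+2.5}\log d)$ time.
\end{theorem}
\begin{proof}
Consider one call from Lemma~\ref{l:sum}. By Lemmas~\ref{l:summand} and~\ref{l:zones}, its solutions are the \alldiff solutions that respect one of $O(d^\beta)$ pairs $(\bM,t)$. Respecting a given pair only restricts the domains. We run R\'egin's $O(d^{2.5})$ algorithm~\cite{regin} for each pair, and keep the values that survive at least once.
\qed\end{proof}

\section{Faster domain consistency algorithm}

We now share the work between the $d^\beta$ matching problems. We use the standard representation of matchings by a random matrix, whose inverse reveals the edges that lie in a perfect matching~\cite{rv}. If each threshold is confined to a short interval, only a few columns of this matrix are undetermined. We can eliminate all the other columns once, and continue with a small matrix.

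Fix $b\geq1$ and let $d$ be a power of two. A \emph{box} of side $s$ is a product $J=J_1\times\cdots\times J_b$ of intervals with $s$ values each. Halving every $J_i$ splits $J$ into $2^b$ \emph{children}. We use the boxes obtained from $[1,d]^b$ by repeated splitting. Let $V(J)=J_1\cup\cdots\cup J_b$. Then $|V(J)|\leq bs$, and a value outside $V(J)$ has the same zone for all $t\in J$.

We work modulo a prime $\pi$. Each vector $t$ has a weight $w_t$, drawn independently and uniformly modulo $\pi$ when it is needed. Consider a box $J$, and a matrix $C$ with $|V(J)|$ rows and a column $C[v,j]$ for each $v\in V(J)$ and $j\in[0,b]$. For $t\in J$, let $C_t$ be the square matrix with columns $C[v,\zeta_t(v)]$, $v\in V(J)$. Let $J^*$ be the set of $t\in J$ for which $C_t$ is invertible. We wish to compute the number $w$ and the matrix $H$, with one row $H[v,j]$ for each column of $C$, given by
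\begin{equation}\label{eq:H}
w=\sum_{t\in J^*}w_t,\qquad
H[v,j]=\sum_{t\in J^*:\ \zeta_t(v)=j}w_t\cdot(\text{row $v$ of }C_t^{-1}).
\end{equation}

\begin{algorithm}[t]
\caption{SumInverses($J,C$)}\label{a:sum}
\lIf{$J$ has side $1$}{\Return $(w,H)$ computed directly from \eqref{eq:H}}
$w\gets0$; $H\gets0$\;
\ForEach{child $J'$ of $J$}{
 $U\gets V(J)\setminus V(J')$; let $\zeta(v)$ be the zone of $v\in U$ on $J'$\;
 $F\gets$ the matrix with columns $C[v,\zeta(v)]$, $v\in U$\;
 \If{the columns of $F$ are linearly independent}{
  find an invertible $T$ with $TF=\binom{I}{0}$\;
  $\binom{R}{C'}\gets$ the matrix with columns $T\,C[v,j]$, $v\in V(J')$, $j\in[0,b]$, where $R$ has $|U|$ rows\;
  $(w',H')\gets$ SumInverses($J',C'$)\;
  $w\gets w+w'$\;
  add the rows of $(\,w'I\ \mid\ -RH'\,)\,T$ to the rows $H[v,\zeta(v)]$, $v\in U$\;
  add the rows of $(\,0\ \mid\ H'\,)\,T$ to the rows $H[v,j]$, $v\in V(J')$, $j\in[0,b]$\;
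 }
}
\Return $(w,H)$\;
\end{algorithm}

\begin{lemma}\label{l:algo}
Algorithm~\ref{a:sum} computes \eqref{eq:H}. For $J=[1,d]^b$, any fixed $\gamma>\omega$ and sufficiently large $\pi$, it uses $O(d^{\max(b,\gamma)}\log d)$ operations modulo $\pi$ and stores $O(d^2)$ numbers.
\end{lemma}
\begin{proof}
We use induction on the side of $J$. Consider a child $J'$ and any $t\in J'$. The columns of $F$ are columns of $C_t$. If they are dependent, then $J'$ contributes nothing to \eqref{eq:H}. Otherwise, list the columns in $U$ first, and define $R_t$ and $C'_t$ by selecting the columns $[v,\zeta_t(v)]$ of $R$ and $C'$. We have
$$TC_t=\begin{pmatrix}I&R_t\\0&C'_t\end{pmatrix}.$$
So $C_t$ is invertible iff $C'_t$ is, and in that case
\begin{equation}\label{eq:inv}
C_t^{-1}=\begin{pmatrix}I&\ -R_t(C'_t)^{-1}\\0&(C'_t)^{-1}\end{pmatrix}T.
\end{equation}
The product $R_t(C'_t)^{-1}$ is the sum, over $v\in V(J')$, of the column $R[v,\zeta_t(v)]$ times row $v$ of $(C'_t)^{-1}$. By induction,
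$$\sum_{t\in J'\cap J^*}w_tR_t(C'_t)^{-1}=\sum_{v,j}R[v,j]\,H'[v,j]=RH'.$$
Hence the weighted sum of the upper rows of \eqref{eq:inv} is $(w'I\mid-RH')T$. The weighted sums of the lower rows, separated by zone, form $(0\mid H')T$. These are the contributions that the algorithm adds.

There are $(d/s)^b$ boxes of side $s$. Each needs a constant number of products and eliminations on matrices with $O(s)$ rows and columns. The boxes of side $s$ thus cost $O((d/s)^bs^\gamma)=O(d^{\max(b,\gamma)})$ in total, and there are $O(\log d)$ sides. Only one box of each side is active at a time, so the space is $O(d^2)$.
\qed\end{proof}

\begin{theorem}\label{t:fast}
For every fixed pattern $Q$ with $\beta\geq1$ and every $\eps>0$, a randomized algorithm enforces domain consistency on $Q$-constraints in $O(d^{\max(\beta,\omega)+\eps})$ time and $O(d^2)$ space, with error probability $O(1/d)$.
\end{theorem}
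\begin{proof}
By Lemma~\ref{l:sum}, it suffices to treat one summand with error probability $O(1/d^2)$. Put $b=\beta(Q)$ and round $d$ up to a power of two. Find a prime $\pi\in[d^5,2d^5]$ by sampling, which takes polylogarithmic time within this error bound. We do the following for each of the constantly many sequences $\bM=(M_0\leq\cdots\leq M_b)$ of maximal antichains of the summand.

The matrix $C$ has one row for each variable, and enough dummy rows to make $d$ rows. For each row $X$ and value $v$, draw $r_{X,v}$ independently and uniformly modulo $\pi$. The entry of $C[v,j]$ in row $X$ is $r_{X,v}$ if $X$ is a dummy, or if $v\in\dom(X)$ and $g(X)\in M_j$. Otherwise it is $0$. We run Algorithm~\ref{a:sum} on $[1,d]^b$ and $C$. For each variable $X$ and value $v$, we then compute
\begin{equation}\label{eq:test}
\sum_{j=0}^bC[v,j]_X\,H[v,j]_X=\sum_{t\in J^*}w_t\,(C_t)_{X,v}\,(C_t^{-1})_{v,X}.
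\end{equation}
We keep $v$ in $\dom(X)$ iff this is non-zero for some $\bM$.

Let $P_{t,X,v}$ be the sum of those terms in the permutation expansion of $\det C_t$ that use the entry $(X,v)$. By the cofactor formula, the coefficient of $w_t$ in \eqref{eq:test} is $P_{t,X,v}/\det C_t$. Regard the $r_{X,v}$ as indeterminates for a moment. Different permutations give different monomials, and the dummy rows can take any unused values. So $P_{t,X,v}$ is a non-zero polynomial iff some \alldiff solution with $X=v$ respects $(\bM,t)$. By Lemma~\ref{l:zones}(a), every value that we keep has a support.

Conversely, a support for $X=v$ respects some $(\bM,t)$, by Lemmas~\ref{l:summand} and~\ref{l:zones}(b). For this pair, $P_{t,X,v}\det C_t$ is a non-zero polynomial of degree $2d$. It vanishes at the random point with probability at most $2d/\pi$~\cite{schwartz}. If it does not vanish, then \eqref{eq:test} is a non-zero linear form in the weights, and is zero with probability $1/\pi$. Summing over all pairs $(X,v)$, the error probability is at most $d^2(2d+1)/\pi=O(1/d^2)$. Lemma~\ref{l:algo} with $\gamma=\omega+\eps/2$ gives the time and space.
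\qed\end{proof}

\section{Lower bounds}

We now show that each step of an overlapping chain can be made to choose freely among many options. This works in every pattern, whatever other precedences the pattern contains.

\subsection{Selectors}

Fix an overlapping chain $M_0<\cdots<M_k$ with $k\geq1$. For each $i\in[1,k]$, choose
$$x_i\in M_{i-1},\qquad y_i\in M_i,\qquad z_i\in M_{i-1}\cap M_i,\qquad\text{with }x_i\prec y_i.$$
This is possible because $M_{i-1}\setminus M_i$ is non-empty, and each of its elements precedes an element of $M_i$. Groups chosen for different $i$ may coincide.

Let $[1,m]$ be a set of \emph{options} and let $K$ be a finite non-empty set of \emph{channels}. We divide the values into $k$ consecutive blocks. Block $i$ contains, in increasing order:
\begin{enumerate}
\item some \emph{working values}, which each reduction will specify;
\item an \emph{entry value} $l_{ijc}$ for each option $j$ and channel $c$;
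\item for $j=1,\ldots,m$ in turn, values $p_{ijc}$ for all $c\in K$, followed by values $q_{ijc}$ for all $c\in K$;
\item a value $h_{ijc}$ for each option $j$ and channel $c$.
\end{enumerate}
\emph{Selector} $i$ has three variables $A_{ijc}$, $Z_{ijc}$ and $B_{ijc}$ for each $j$ and $c$. They belong to the groups $x_i$, $z_i$ and $y_i$ respectively, and
$$\dom(A_{ijc})=\{l_{ijc},p_{ijc}\},\quad
\dom(Z_{ijc})=\{p_{ijc},h_{ijc}\},\quad
\dom(B_{ijc})=\{q_{ijc},h_{ijc}\}.$$
Omitting subscripts, the triple $(i,j,c)$ is \emph{at rest} if $(A,Z,B)=(l,p,h)$, and \emph{pushed} if $(A,Z,B)=(p,h,q)$. We call all variables outside the selectors \emph{external}.

\begin{example}
Take the pattern of Example~\ref{e:xyz}, two options, one channel and no working values. For option $1$, the domains of $A_1,Z_1,B_1$ are $\{1,3\},\{3,7\},\{4,7\}$. For option $2$, the domains of $A_2,Z_2,B_2$ are $\{2,5\},\{5,8\},\{6,8\}$. An external variable that takes $1$ forces $B_1=4$. One that takes $2$ forces $A_2=5$. Since we need $A_2<B_1$, only one of the two entry values can be taken externally.
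\end{example}

\begin{lemma}\label{l:selector}
Consider a $Q$-constraint made of the $k$ selectors and some external variables.
\begin{enumerate}
\item[(a)] In a solution, if an external variable takes $l_{ijc}$, then $(i,j,c)$ is pushed. All the pushed triples of one selector have the same option.
\item[(b)] Let $\sigma$ give the variables distinct values from their domains. Suppose that every triple is at rest or pushed, and that all pushed triples of selector $i$ have the same option $j_i$. Suppose also that each external variable, for some $i$, belongs to group $z_i$ and takes a value of block $i$ or a working value of block $i+1$. Then $\sigma$ is a solution.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $l_{ijc}$ is taken externally, then $A_{ijc}=p_{ijc}$, so $Z_{ijc}=h_{ijc}$, and so $B_{ijc}=q_{ijc}$. If $(i,j,c)$ and $(i,j',c')$ are both pushed and $j<j'$, then $B_{ijc}=q_{ijc}<p_{ij'c'}=A_{ij'c'}$. This contradicts $x_i\prec y_i$.

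(b) Let $t_i=\min_c q_{ij_ic}$, where $j_i$ is arbitrary if selector $i$ has no pushed triple. The values of block $i$ below $t_i$ have zone $i-1$. The other values of block $i$, and the working values of block $i+1$, have zone $i$. Thus each $A_{ijc}$ takes a value in zone $i-1$, and each $B_{ijc}$ takes a value in zone $i$. Each remaining variable, for some $i$, has group $z_i\in M_{i-1}\cap M_i$ and a value in zone $i-1$ or $i$. So $\sigma$ respects $((M_0,\ldots,M_k),t)$, and Lemma~\ref{l:zones}(a) applies.
\qed\end{proof}

\subsection{Reduction from satisfiability}\label{s:sat}

Let $K$ be a non-empty set of clauses over $\nu=ks$ Boolean variables. As in~\cite{pw}, we split the Boolean variables into $k$ parts of size $s$. The $m=2^s$ options of selector $i$ are the truth assignments to part $i$. The channels are the clauses.

A clause must be able to use any selector. However, the pattern need not have a group that may appear in every block. We therefore pass the demand of the clause along a line of variables, using the overlaps of the chain.

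For each clause $c$, block $i$ has consecutive working values $e_{i,0,c},\ldots,e_{i,m,c}$. For each option $j$, we add a variable $W_{ijc}$ to group $z_i$. Its domain contains a \emph{left} value $e_{i,j-1,c}$ and a \emph{right} value $e_{i,j,c}$. It also contains $l_{ijc}$ if option $j$ of selector $i$ makes a literal of $c$ true. For $i<k$, we add a variable $L_{ic}$ to group $z_i$, whose domain consists of the left value $e_{i,m,c}$ and the right value $e_{i+1,0,c}$. The \emph{line} of $c$ is the sequence
$$W_{11c},\ldots,W_{1mc},\ L_{1c},\ W_{21c},\ldots,W_{2mc},\ L_{2c},\ \ldots,\ W_{kmc}.$$
The right value of each variable is the left value of the next. We delete the right value from the domain of the last variable. The line now has exactly as many working values as variables. Its first value, $e_{1,0,c}$, is the \emph{head} of $c$.

Finally, we add a variable $Y_c$ to group $z_1$. Its domain contains the head of $c$ and possibly one \emph{spare} value, which is a working value of block $1$ that lies on no line. Several $Y_c$ may share a spare value. In total, $n\leq d=O(2^s|K|)$. Every domain has at most three values. When it has three, two of them are consecutive, so there is at most one hole.

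\begin{lemma}\label{l:lines}
This $Q$-constraint has the following properties.
\begin{enumerate}
\item[(a)] For every solution, some truth assignment satisfies all the clauses $c$ for which $Y_c$ takes the head of $c$.
\item[(b)] Let $a$ be a truth assignment. Give the $Y_c$ distinct values from their domains, so that $Y_c$ takes the head of $c$ only if $a$ satisfies $c$. Then these values extend to a solution.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In each selector, choose the common option of the pushed triples, or any option if none is pushed. This defines a truth assignment. If $Y_c$ takes the head, the line of $c$ has too few working values left. So some $W_{ijc}$ takes $l_{ijc}$, and option $j$ of selector $i$ satisfies $c$. By Lemma~\ref{l:selector}(a), this is the chosen option.

(b) Let $j_i$ be the restriction of $a$ to part $i$. If $Y_c$ takes a spare value, each variable on the line of $c$ takes its left value. Otherwise, choose $i$ such that $j_i$ satisfies $c$, set $W_{ij_ic}=l_{ij_ic}$, and push $(i,j_i,c)$. The earlier variables on the line take their right values, and the later ones take their left values. This leaves the head for $Y_c$. All triples that we have not pushed are at rest. The values are distinct, and Lemma~\ref{l:selector}(b) applies.
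\qed\end{proof}

\begin{theorem}\label{t:seth}
Let $Q$ be any pattern with $\beta\geq2$, and let $\eps>0$. Under SETH, no randomized algorithm with bounded error decides whether a $Q$-constraint has a solution in $O(d^{\beta-\eps})$ time. This holds even if every domain has at most three values and at most one hole.
\end{theorem}
\begin{proof}
We may assume $\eps<1$. Take $k=\beta$. Given a CNF formula, add fewer than $k$ unused Boolean variables so that their number $\nu$ is a multiple of $k$. Build the constraint above with no spare values. By Lemma~\ref{l:lines}, it has a solution iff the formula is satisfiable. Both $d$ and the time for the construction are at most $2^{\nu/k}$ times a polynomial in the size of the formula. The supposed algorithm thus solves the formula in time $2^{(1-\eps/k)\nu}$ times a polynomial. As $\eps/k$ does not depend on the length of the clauses, this contradicts SETH.
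\qed\end{proof}

Neither restriction on the domains can be tightened in general. With no holes, the greedy method of~\cite{bnqw} finds a solution. With two values per domain, the constraint is a 2-SAT formula of size $O(n^2)$. In both cases, the exponent of the running time is independent of $Q$.

\subsection{Reduction from Boolean matrix multiplication}

For $\beta\in\{1,2\}$, the exponent in Theorem~\ref{t:fast} is $\omega$. A single selector accounts for this term.

\begin{theorem}\label{t:bmm}
Let $Q$ be any pattern with $\beta\geq1$. The product of two $m\times m$ Boolean matrices can be computed in $O(m^2)$ time plus the time to enforce domain consistency on one $Q$-constraint with $d=10m$.
\end{theorem}
\begin{proof}
Let the matrices be $P$ and $R$. We take $k=1$ and omit the index of the selector. There are $m$ options, two channels $1$ and $2$, and working values $o_u$ and $o'_v$ for $u,v\in[1,m]$. So $d=10m$. The external variables are $X_0$ and $U_j,Y_u,V_v$ for $j,u,v\in[1,m]$. They all belong to group $z_1$, and
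\begin{align*}
\dom(X_0)&=\{l_{j1}\mid j\in[1,m]\}, &
\dom(U_j)&=\{q_{j1}\}\cup\{o_u\mid P_{uj}=1\},\\
\dom(Y_u)&=\{o_u\}\cup\{o'_v\mid v\in[1,m]\}, &
\dom(V_v)&=\{o'_v\}\cup\{l_{j2}\mid R_{jv}=1\}.
\end{align*}
We claim that $Y_u=o'_v$ has a support iff $P_{uj}=R_{jv}=1$ for some $j$.

Given such a $j$, push $(j,1)$ and $(j,2)$, and set $X_0=l_{j1}$, $U_j=o_u$, $Y_u=o'_v$ and $V_v=l_{j2}$. Leave the other triples at rest, and give each other external variable the first value listed in its domain. The values are distinct, so this is a solution by Lemma~\ref{l:selector}(b).

Conversely, take a solution with $Y_u=o'_v$, and let $X_0=l_{j1}$. By Lemma~\ref{l:selector}(a), the triple $(j,1)$ is pushed, and $l_{j2}$ is the only entry value that any of $V_1,\ldots,V_m$ can take. As $o'_v$ is taken, $V_v=l_{j2}$, and so $R_{jv}=1$. As $q_{j1}$ is taken by the selector, $U_j=o_{u'}$ for some $u'$ with $P_{u'j}=1$. This forces $Y_{u'}=o'_{v'}$ for some $v'$, and then $V_{v'}=l_{j2}$. Since values are distinct, $v'=v$ and hence $u'=u$. So $P_{uj}=1$.
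\qed\end{proof}

Theorems~\ref{t:fast} and~\ref{t:seth} show that, under SETH, the optimal exponent is exactly $\beta$ for every pattern with $\beta\geq3$. This remains true if we measure an instance by the sum of its domain sizes. That sum is at most $3d$ in Theorem~\ref{t:seth}, and it is always at least $d$ once we discard values that occur in no domain and renumber the rest. For $\beta\in\{1,2\}$, Theorems~\ref{t:fast} and~\ref{t:bmm} place the optimal exponent of $d$ between that of Boolean matrix multiplication and $\omega$.

\section{The convex hull}

The \emph{convex hull} of a constraint is the convex hull of its solutions in $\mathbb{R}^n$. Its \emph{extension complexity} is the least number of inequalities in a linear program, possibly with extra variables and equations, that projects onto it. We show that $\beta$ also governs this quantity. Here we need no complexity assumption.

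We use two published results. The \emph{non-negative rank} of a non-negative matrix is the least number of non-negative matrices of rank one that sum to it. First, suppose that a polytope has extension complexity $\rho$, that the points $\sigma_a$ lie in it, and that the affine functions $F_u$ are non-negative on it. By Yannakakis' factorization argument~\cite{yannakakis}, the matrix with entries $F_u(\sigma_a)$ has non-negative rank at most $\rho+1$. Second, let $\Lambda$ be the set of multiples of $\lceil\sqrt\nu\,\rceil$ in $[0,\nu]$, and let
\begin{equation}\label{eq:ksz}
N(a,u)=\prod_{\lambda\in\Lambda}(a\cdot u-\lambda)^2,\qquad a,u\in\{0,1\}^\nu.
\end{equation}
Kwan, Sauermann and Zhao~\cite[proof of Theorem~3.1]{ksz}, using a theorem of Sgall~\cite{sgall}, showed that $N$ has non-negative rank at least $2^{\nu-O(\sqrt\nu\log\nu)}$.

\begin{theorem}\label{t:hull}
Fix any pattern $Q$. The convex hull of every satisfiable $Q$-constraint has extension complexity $O(d^{\beta+4})$. If $\beta\geq1$, then for all large $d$ there is a $Q$-constraint over $[1,d]$, with at most three values and one hole in each domain, whose convex hull has extension complexity at least $d^{\beta-o(1)}$.
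\end{theorem}
\begin{proof}
\textbf{Lower bound.}
We use the construction of Section~\ref{s:sat} with $k=\beta$ and $\nu=ks$. For each non-empty $S\subseteq[1,\nu]$ with $|S|\leq2|\Lambda|$ and each $\alpha\in\{0,1\}^S$, let $(S,\alpha)$ be the clause which says that the truth assignment differs from $\alpha$ on $S$. Since $|\Lambda|\leq\sqrt\nu+1$, there are $2^{O(\sqrt\nu\log\nu)}$ clauses. For each $S$, all the variables $Y_{(S,\alpha)}$ share one spare value $o_S$. The construction uses $2^{s+o(s)}$ values. We take the largest $s$ for which they fit in $[1,d]$, so that $2^s=d^{1-o(1)}$.

Let $\mathbf 1$ be the all-true assignment to $S$. The variable $Y_{(S,\mathbf 1)}$ has only two values. So there is an affine function $\chi_S$ of this variable which is $1$ at $o_S$ and $0$ at the head.

Take any solution $\sigma$, and let $a$ be the truth assignment from Lemma~\ref{l:lines}(a). For each $S$, the assignment $a$ falsifies the clause $(S,a|_S)$. Hence $Y_{(S,a|_S)}$ takes $o_S$, and no other variable does. It follows that
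\begin{equation}\label{eq:monomial}
\chi_S(\sigma)=\prod_{i\in S}a_i\qquad\text{for every such }S.
\end{equation}
Conversely, given any $a$, set $Y_{(S,\alpha)}=o_S$ if $\alpha=a|_S$, and let $Y_{(S,\alpha)}$ take its head otherwise. By Lemma~\ref{l:lines}(b), this extends to a solution $\sigma_a$, which satisfies \eqref{eq:monomial}.

For fixed $u$, the function $N(a,u)$ agrees on $\{0,1\}^\nu$ with a multilinear polynomial in $a$ of degree at most $2|\Lambda|$. Replace each non-constant monomial $\prod_{i\in S}a_i$ by $\chi_S$. This gives an affine function $F_u$ on $\mathbb{R}^n$. By \eqref{eq:monomial}, its value at any solution is $N(a,u)$ for some $a$. So $F_u$ is non-negative on the convex hull. Moreover, $F_u(\sigma_a)=N(a,u)$ for all $a$ and $u$. By the two results above, the extension complexity is at least $2^{ks-o(s)}-1=d^{\beta-o(1)}$.

\textbf{Upper bound.}
We use Balas' method for unions of polytopes~\cite{balas} along the paths of a network. Let $Q_1,\ldots,Q_r$ be the summands that contain variables. The network has nodes $(i,e)$ for $i\in[0,r]$ and $e\in[0,d]$. Consider $e<e'$ and a pair $(\bM,t)$ for $Q_i$ with $\beta$ thresholds. Take the \alldiff solutions for the variables of $Q_i$ that lie in $[e+1,e']$ and respect $(\bM,t)$. Encode them by 0/1 vectors with one coordinate for each variable and value. Their convex hull is a face of a bipartite matching polytope, so it has a description $G_\eta\xi\leq h_\eta$ with $O(d^2)$ inequalities. If it is non-empty, we add an arc $\eta$ from $(i-1,e)$ to $(i,e')$. There are $O(d^{\beta+2})$ arcs. By Lemmas~\ref{l:summand} and~\ref{l:zones}, the solutions of the $Q$-constraint are obtained exactly by choosing a path from $(0,0)$ to $(r,d)$ and a vertex of the polytope on each of its arcs.

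The linear program has a unit flow $\phi$ from $(0,0)$ to $(r,d)$, and a vector $\xi_\eta$ with $G_\eta\xi_\eta\leq\phi_\eta h_\eta$ for each arc. It sets each variable $X$ to $\sum_\eta\sum_v v\,\xi_\eta(X,v)$, where $\eta$ ranges over the arcs for the summand of $X$. Every solution arises in this way. Conversely, take a feasible point. If $\phi_\eta=0$, then $\xi_\eta=0$ because the polytopes are bounded. Otherwise, $\xi_\eta/\phi_\eta$ lies in the polytope of $\eta$. Along any path of positive flow, these points together give a convex combination of solutions. Decomposing $\phi$ into paths shows that the projected point lies in the convex hull.
\qed\end{proof}

In the 0/1 encoding, with one coordinate for each pair $X=v$, the lower bound holds even when every domain is the whole of $[1,d]$. Indeed, removing values gives a face of that polytope, and the face projects onto the convex hull used above. Neither operation increases extension complexity.

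\section{Other related work}

The closest result is the NP-hardness theorem of Bessiere et al.~\cite{bnqw}, which holds for flat precedence graphs of degree three. Its precedence graph grows with the formula, so it gives no bound for a fixed pattern. Further filtering algorithms for \alldiffprec appear in Godet's thesis~\cite{godet}. Parameters such as the number of holes have been used to study other intractable global constraints~\cite{param}. In scheduling, precedences have been parameterized by their width~\cite{bevern}, and there is an algorithm with running time below $2^n$ for minimizing total completion time under arbitrary precedences~\cite{cygan}. In our setting, the width of the order on the variables is unbounded, since each group is an antichain.

The maximal antichains of an order form a lattice~\cite{behrendt}, whose chains have been studied in connection with the jump number~\cite{reuter} and with interval extensions~\cite{hmpr}. Working on a small submatrix while a batch of changes is processed is a known technique in algebraic matching algorithms~\cite{harvey} and in dynamic algorithms with lookahead~\cite{sm}. Algorithm~\ref{a:sum} applies it to a grid of thresholds, and passes a sum of inverses back up the recursion so as to find all supports together.

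Splitting a formula into $k$ parts is due to P\u{a}tra\c{s}cu and Williams~\cite{pw}, who used it for dominating sets. Theorem~\ref{t:bmm} is in the spirit of the reductions from triangle detection to dynamic matching by Abboud and Vassilevska Williams~\cite{avw}, with a threshold taking the place of time. The convex hull of a single \alldiff constraint was studied by Williams and Yan~\cite{wy}. The matrix \eqref{eq:ksz} and the bound on its non-negative rank are from~\cite{ksz}. Our contribution in Theorem~\ref{t:hull} is to embed this matrix in every pattern with $\beta\geq1$ using only $2^{\nu/\beta+o(\nu)}$ values.

\section{Conclusions}

For each fixed pattern of precedences between groups with $\beta\geq1$, we gave a randomized domain consistency propagator for \alldiffprec with exponent $\max(\beta,\omega)$. Improving this exponent for any one pattern would refute SETH if $\beta\geq3$, and would multiply Boolean matrices with an exponent below $\omega$ if $\beta\leq2$. Under SETH, therefore, the fast algorithms for interval domains cannot be extended to domains with one hole with any exponent independent of the pattern. We also showed that the worst-case extension complexity of the convex hull lies between $d^{\beta-o(1)}$ and $O(d^{\beta+4})$. It remains open to close this last gap, and to find a deterministic propagator that matches the randomized one.

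\end{document}
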